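\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\CC}{\mathbf{C}}
\newcommand{\sgn}{\operatorname{sgn}}
\begin{document}

\title{Smith-Type Iterations for Matrix Equation $X=Af(X)B+C$ without the Spectral Radius Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Smith iteration and its accelerations solve $X=Af(X)B+C$, where $f(X)$ is $X$, $X^{\mathrm{T}}$, $\overline{X}$ or $X^{\mathrm{H}}$, under a spectral radius condition that is much stronger than unique solvability. This paper removes that condition. Inserting a factor $\sqrt{-1}$ into the Newton form of Smith's doubling makes the underlying scalar map chaotic, and the solution can be recovered from the growth of its derivative. For every uniquely solvable equation and almost every value of one complex parameter, the resulting iteration, restarted on a fixed schedule, converges from any initial condition at an asymptotic exponential rate of at least $\frac12\ln2$ per step. It uses no information about the spectra. For a Sylvester equation with an $m\times n$ unknown and data of norm at most one, a small Gaussian perturbation followed by $O(\log((m+n)/\varepsilon))$ steps, with that many bits of precision, gives backward error $\varepsilon$ with probability at least $1-\varepsilon$. Among the iterations built in the same way from other rational maps, chaos is necessary for convergence almost everywhere, and no quadratic map attains a better rate almost everywhere.
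\end{abstract}

\section{Introduction}

Stability tests, observer design and model reduction for linear systems all lead to the Stein equation $X=AXB+C$ or to the Sylvester equation
\begin{equation}
AX-XB=C; \label{syl}
\end{equation}
see the survey \cite{simoncini}. Zhou, Lam and Duan \cite{zld11} considered the wider class
\begin{equation}
X=Af(X)B+C, \label{feq}
\end{equation}
with $f(X)=X^{\mathrm{T}}$, $\overline{X}$ or $X^{\mathrm{H}}$, and reduced it to a Stein equation
\begin{equation}
W=\mathcal{A}W\mathcal{B}+\mathcal{C} \label{stein}
\end{equation}
of the same size. Their results leave a wide gap between solvability and iterative solution. Equation (\ref{feq}) has a unique solution as soon as no eigenvalue of $\mathcal{A}$ is the reciprocal of an eigenvalue of $\mathcal{B}$. The Smith iteration, however, converges from all initial conditions only if
\begin{equation}
\rho(\mathcal{A})\rho(\mathcal{B})<1. \label{rho}
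\end{equation}
The same condition governs Smith's doubling \cite{smith}, the Smith$(l)$ and $r$-Smith iterations \cite{zld09}, and their counterparts for the transposed equation \cite{lc,zld11}.

Other iterations narrow this gap at a price. A M\"obius transformation, or the sign function method of Roberts \cite{roberts}, handles (\ref{syl}) when a circle or a line separates the two spectra. The ADI iteration allows more general spectra, but its shifts must be adapted to them \cite{simoncini}. Gradient iterations \cite{dc} need only unique solvability, but their rate tends to zero as the condition number grows. Conjugate gradient methods terminate in exact arithmetic, but may take as many steps as there are unknown entries.

Interlaced spectra are therefore usually treated by decomposing the coefficients. This is done with Schur forms in \cite{bs,dipr}; fast variants are studied in \cite{ddh,kirrinnis}. The cost of such decompositions is now well understood. Banks, Garza-Vargas, Kulkarni and Srivastava \cite{bgks} diagonalize an $n\times n$ matrix to backward error $\varepsilon$ at the cost of $O(\log^2(n/\varepsilon))$ matrix products with $O(\log^4(n/\varepsilon)\log n)$ bits. Colbrook \cite{colbrook} computes a Schur form with logarithmic precision in cubic time up to logarithmic factors.

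In this paper, we show that a doubling iteration can do without both separation and decomposition. For equation (\ref{syl}) the iteration is
\begin{equation}
M_0=\begin{bmatrix}A&I&0\\0&A&C\\0&0&B\end{bmatrix},\qquad
M_{k+1}=\frac{\ii}{2}\left(M_k+M_k^{-1}\right),\qquad X_k=D_k^{-1}Y_k, \label{iter}
\end{equation}
where $\ii=\sqrt{-1}$, and $D_k$ and $Y_k$ are the $(1,2)$ and $(1,3)$ blocks of $M_k$. With $\frac12$ in place of $\frac{\ii}{2}$, the recursion is that of Roberts, which is Smith's squaring after a Cayley transformation. With the factor $\ii$, the eigenvalues of $M_k$ typically wander over the whole Riemann sphere. The block $D_k$ then grows like $2^{k/2}$, and this growth drives the residual of $X_k$ to zero. We prove the following.

\begin{enumerate}
\item For every uniquely solvable equation (\ref{feq}) and almost every value of one scalar parameter, iteration (\ref{iter}), applied to a Sylvester form of (\ref{stein}) and restarted after $1,2,3,\ldots$ steps, converges from any initial condition. Its asymptotic exponential rate is at least $\frac12\ln2$ per step, whatever the coefficients are. No restart is needed if $\mathcal{A}$ and $\mathcal{B}$ are diagonalizable (Theorem \ref{thmain}).

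\item For (\ref{syl}) with an $m\times n$ unknown and data of norm at most one, a small Gaussian perturbation and $O(\log((m+n)/\varepsilon))$ steps of (\ref{iter}) give backward error $\varepsilon$ with probability at least $1-\varepsilon$. The same order of bits suffices (Theorem \ref{thfinite}). For $m=n$ and $\varepsilon=1/(4n)$, this order of the number of steps is optimal among programs built from $n\times n$ products and inversions (Proposition \ref{pplower}).

\item If another rational map of degree $d\geq2$ is used in (\ref{iter}), convergence for almost all scalar equations forces its Julia set to be the whole sphere. A rate valid for almost all of them cannot exceed $\frac12\ln d$ (Theorem \ref{thopt}).
\end{enumerate}
We also give a nested variant that converges super-exponentially, as the $r$-Smith iteration does. It needs a generic shift and a lower bound on the distance between the spectra (Theorem \ref{thsuper}).

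The map $z\mapsto\frac{\ii}{2}(z+1/z)$ is a classical Latt\`es map \cite{lattes}, and its invariant measure is well known. So is the appearance of derivatives and divided differences in functions of block triangular matrices \cite{highamf}. Ben-Or and Eldar \cite{be} used equidistribution of multiples of eigenvalues to separate the spectrum of a Hermitian matrix. Our rounding analysis uses the Gaussian regularization of \cite{bkms} and a contour argument in the spirit of those for the sign function in \cite{bgks,colbrook}. To our knowledge, iteration (\ref{iter}) and the use of a chaotic map to solve matrix equations are new.

Section \ref{secpre} collects the tools, and Section \ref{secbasic} proves the identity on which the method rests. Equations (\ref{syl}) and (\ref{feq}) are treated in Sections \ref{secsyl} and \ref{secf}. Section \ref{seclimit} contains the lower bounds, and Section \ref{secend} concludes.

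\section{Notations and Preliminaries}\label{secpre}

\subsection{Notations and Some Standard Results}

We write $\lambda\{A\}$, $\rho(A)$ and $\|A\|$ for the spectrum, the spectral radius and the spectral norm. The $k$th iterate of a map $\psi$ is $\psi^k$. ``Almost every'' refers to Lebesgue measure. In (\ref{syl}) we take $A\in\CC^{m\times m}$ and $B\in\CC^{n\times n}$, and put
\[
N=m+n,\qquad \mathcal{S}(X)=AX-XB.
\]

Let $P_a$ and $Q_b$ be the spectral projectors of $A$ and $B$ for $a\in\lambda\{A\}$ and $b\in\lambda\{B\}$. Then $\CC^{m\times n}$ is the direct sum of the spaces $V_{ab}=P_a\CC^{m\times n}Q_b$. Let $\mathfrak{A}$ be the commutative unital algebra generated by $X\mapsto AX$ and $X\mapsto XB$. Each element of $\mathfrak{A}$ acts on $V_{ab}$ as a scalar plus a nilpotent part. The scalar is obtained by substituting $a$ for $A$ and $b$ for $B$. Any product of $N$ such nilpotent parts vanishes, because $(A-aI)^mP_a=0$ and $Q_b(B-bI)^n=0$.

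We will use the condition
\begin{equation}
\text{every common eigenvalue of $A$ and $B$ is semisimple for both matrices.} \label{semi}
\end{equation}
It holds if (\ref{syl}) is uniquely solvable, since there is then no common eigenvalue. Put
\[
\Pi(X)=\sum_{a\in\lambda\{A\}\cap\lambda\{B\}}P_aXQ_a .
\]
Under (\ref{semi}), $\mathcal{S}$ vanishes on each $V_{aa}$ and is invertible on the other $V_{ab}$. Hence the kernel of $\mathcal{S}$ is the range of $\Pi$, and (\ref{syl}) is solvable if and only if $\Pi(C)=0$.

The following is a weakened form of Theorem 1.5 in \cite{bkms}. It is proved there for open sets and extends to Borel sets by outer regularity.

\begin{lemma}\label{lmgauss}
(\cite{bkms}) Let $A\in\CC^{m\times m}$, $\|A\|\leq1$ and $0<\gamma<m^{-1/2}$. Let $G$ have independent standard complex Gaussian entries. Then $A+\gamma G$ almost surely has simple eigenvalues, and its spectral projectors satisfy
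\[
\mathbb{E}\sum_{a\in\lambda\{A+\gamma G\}\cap U}\|P_a\|^2\leq m^2\gamma^{-2}\operatorname{area}(U)
\]
for every Borel set $U\subset\CC$.
\end{lemma}

Since $\|P_a\|\geq1$, the same bound holds for the expected number of eigenvalues in $U$.

\subsection{The Auxiliary Stein Equation}

For $f(X)=X^{\mathrm{T}}$, $\overline{X}$ and $X^{\mathrm{H}}$, the coefficients of (\ref{stein}) are $\mathcal{C}=Af(C)B+C$ and, respectively,
\[
(\mathcal{A},\mathcal{B})=(AB^{\mathrm{T}},A^{\mathrm{T}}B),\qquad(A\overline{A},\overline{B}B),\qquad(AB^{\mathrm{H}},A^{\mathrm{H}}B).
\]
We also allow $f(X)=X$, with $(\mathcal{A},\mathcal{B},\mathcal{C})=(A,B,C)$. The next lemma is trivial in that case.

\begin{lemma}\label{lmstein}
Equations (\ref{feq}) and (\ref{stein}) are related as follows.
\begin{enumerate}
\item (\cite{zld11}) Every solution of (\ref{feq}) solves (\ref{stein}). If $W$ solves (\ref{stein}), then $\frac12(W+Af(W)B+C)$ solves (\ref{feq}).
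\item (\cite{zld11}) If $f$ is not the transposition and (\ref{feq}) is uniquely solvable, then $\alpha\beta\neq1$ for all $\alpha\in\lambda\{\mathcal{A}\}$ and $\beta\in\lambda\{\mathcal{B}\}$.
\item (\cite[Theorem 6]{dipr}) If $f$ is the transposition and (\ref{feq}) is uniquely solvable, then $\alpha\beta=1$ can occur only for $\alpha=\beta=-1$. This eigenvalue is then algebraically simple for both $\mathcal{A}$ and $\mathcal{B}$.
\end{enumerate}
\end{lemma}

The criterion behind Item 3 is stated in \cite{dipr} for square coefficients. Padding $A$ and $B$ with zeros changes neither the solutions of $X=AX^{\mathrm{T}}B$ nor the nonzero eigenvalues of $AB^{\mathrm{T}}$. The latter agree, with multiplicities, with those of $A^{\mathrm{T}}B$. The rectangular case is thus included.

\subsection{A Latt\`es Map}

Throughout the paper,
\[
\varphi(z)=\frac{\ii}{2}\Big(z+\frac1z\Big),\qquad q(z)=z(z^2+1),
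\]
and, for $K\geq1$,
\[
\Omega_K=\{z\in\CC:\ |z|\leq K,\ |q(z)|\geq1/K\}.
\]
Let $\mu$ be the measure on $\CC$ with density $1/|q|$ with respect to area.

\begin{definition}
A point $z$ is regular if there is a constant $c\geq1$ such that $\varphi^k(z)\in\Omega_{c(k+1)^2}$ for all $k\geq0$.
\end{definition}

\begin{lemma}\label{lmlattes}
The map $\varphi$ has the following properties.
\begin{enumerate}
\item $|(\varphi^k)'(z)|^2\,|q(z)|=2^k|q(\varphi^k(z))|$ whenever $\varphi^k(z)$ is finite.
\item There is a constant $c_0$ such that $\mu\{z:\varphi^k(z)\notin\Omega_K\}\leq c_0/K$ for all $k\geq0$ and $K\geq1$. Almost every point is regular.
\item Let $K\geq1$ and $|\varphi^j(z_0)|\leq K$ for $0\leq j\leq k$. Then $|\varphi^j(z)|\leq4K$ for $0\leq j\leq k$ and $|z-z_0|\leq2^{-k}/(4K)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textit{Proof of Item 1}. We have $\varphi(z)^2+1=-\frac14(z-1/z)^2=z^2\varphi'(z)^2$. Multiplication by $\varphi(z)$ gives
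\[
q(\varphi(z))=\frac{\ii}{2}\,\varphi'(z)^2q(z),
\]
and the chain rule gives the claim.

\textit{Proof of Item 2}. The map $\varphi$ is two-to-one outside a finite set. By Item 1 and a change of variables, every Borel set $U$ satisfies
\[
\mu(\varphi^{-1}(U))=\frac12\int_{\varphi^{-1}(U)}\frac{|\varphi'|^2}{|q\circ\varphi|}=\int_U\frac1{|q|}=\mu(U).
\]
The cubic $q$ has simple zeros. Hence $\mu$ is finite, the set $|z|>K$ has measure $O(1/K)$, and the set $|q|<1/K$ lies in three discs of radius $O(1/K)$ about the zeros. These discs also have measure $O(1/K)$. This proves the first assertion. For each $c\geq1$, it follows that the nonregular points have measure at most $\sum_{k\geq0}c_0/(c(k+1)^2)$. Letting $c\to\infty$ proves the second.

\textit{Proof of Item 3}. Consider the chordal metric
\[
\chi(z,w)=\frac{|z-w|}{\sqrt{(1+|z|^2)(1+|w|^2)}},\qquad\chi(z,\infty)=\frac1{\sqrt{1+|z|^2}}.
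\]
We have
\[
|\varphi(z)-\varphi(w)|=\frac{|z-w|\,|zw-1|}{2|zw|},\qquad \sqrt{1+|\varphi(z)|^2}\geq\frac{1+|z|^2}{2|z|},
\]
and $|zw-1|^2\leq(1+|z|^2)(1+|w|^2)$. Thus $\chi(\varphi(z),\varphi(w))\leq2\chi(z,w)$, on the whole sphere by continuity. Therefore
\[
\chi(\varphi^j(z),\infty)\geq\chi(\varphi^j(z_0),\infty)-2^j|z-z_0|\geq\frac1{2K}-\frac1{4K}=\frac1{4K},
\]
which gives $|\varphi^j(z)|\leq4K$.
\end{proof}

\section{A Basic Result on Sylvester Equation}\label{secbasic}

Any rational function yields an approximate solution of (\ref{syl}) whose residual is known exactly. For such a function $R$, put
\[
e_R(a,b)=\frac{R(a)-R(b)}{(a-b)R'(a)}\quad(a\neq b),\qquad e_R(a,a)=1.
\]

\begin{proposition}\label{ppbasic}
Suppose that $R$ has no pole in $\lambda\{A\}\cup\lambda\{B\}$ and $R'$ has no zero in $\lambda\{A\}$. Then, for $M_0$ as in (\ref{iter}),
\[
R(M_0)=\begin{bmatrix}R(A)&R'(A)&Y\\0&R(A)&Z\\0&0&R(B)\end{bmatrix}
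\]
for some $Y$ and $Z$. Define $\mathcal{T}_R(C)=R'(A)^{-1}Y$ and $\mathcal{E}_R(C)=R'(A)^{-1}Z$.
\begin{enumerate}
\item The maps $\mathcal{T}_R$ and $\mathcal{E}_R$ belong to $\mathfrak{A}$, and the scalar part of $\mathcal{E}_R$ on $V_{ab}$ is $e_R(a,b)$.
\item $\mathcal{S}\mathcal{T}_R=\mathcal{T}_R\mathcal{S}=I-\mathcal{E}_R$.
\end{enumerate}
\end{proposition}

\begin{proof}
\textit{Proof of Item 1}. Cauchy's formula for $R(M_0)$ gives the stated block form, with
\begin{align*}
Z&=\frac1{2\pi\ii}\oint R(z)(zI-A)^{-1}C(zI-B)^{-1}\,dz,\\
Y&=\frac1{2\pi\ii}\oint R(z)(zI-A)^{-2}C(zI-B)^{-1}\,dz.
\end{align*}
The resolvents and $R'(A)^{-1}$ are polynomials in $A$ or in $B$, so both maps lie in $\mathfrak{A}$. Substituting $a$ and $b$ in the first integral gives the multiplier $(R(a)-R(b))/(a-b)$, or $R'(a)$ if $a=b$.

\textit{Proof of Item 2}. The $(1,3)$ block of $M_0R(M_0)=R(M_0)M_0$ reads
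\[
AY+Z=R'(A)C+YB.
\]
Multiplying on the left by $R'(A)^{-1}$, which commutes with $A$, gives $\mathcal{S}\mathcal{T}_R=I-\mathcal{E}_R$. The other equality holds because $\mathfrak{A}$ is commutative.
\end{proof}

The classical iterations look for a function $R$ that takes very different values on the two spectra, and so they must know where the spectra lie. Proposition \ref{ppbasic} asks only that $R'$ be much larger than $R$ at the eigenvalues. By Lemma \ref{lmlattes}, the single sequence $R=\varphi^k$ achieves this almost everywhere.

\section{Equation $AX-XB=C$}\label{secsyl}

\subsection{The Iteration and Its Convergence}

Write the blocks of $M_k=\varphi^k(M_0)$ as
\[
M_k=\begin{bmatrix}A_k&D_k&Y_k\\0&A_k&C_k\\0&0&B_k\end{bmatrix}.
\]
Then (\ref{iter}) becomes
\begin{align*}
A_{k+1}&=\tfrac{\ii}{2}\left(A_k+A_k^{-1}\right),\qquad B_{k+1}=\tfrac{\ii}{2}\left(B_k+B_k^{-1}\right),\\
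C_{k+1}&=\tfrac{\ii}{2}\left(C_k-A_k^{-1}C_kB_k^{-1}\right),\\
D_{k+1}&=\tfrac{\ii}{2}\left(D_k-A_k^{-1}D_kA_k^{-1}\right),\\
Y_{k+1}&=\tfrac{\ii}{2}\left(Y_k-A_k^{-1}(Y_k-D_kA_k^{-1}C_k)B_k^{-1}\right),
\end{align*}
starting from $(A_0,B_0,C_0,D_0,Y_0)=(A,B,C,I,0)$. One step costs two inversions and seven products, all with the dimensions of the original coefficients. We abbreviate $\mathcal{T}_{\varphi^k}$, $\mathcal{E}_{\varphi^k}$ and $e_{\varphi^k}$ to $\mathcal{T}_k$, $\mathcal{E}_k$ and $e_k$. Thus $X_k=\mathcal{T}_k(C)$.

The next two theorems assume that all eigenvalues of $A$ and $B$ are regular. Replacing $(A,B)$ by $(A+sI,B+sI)$ leaves equation (\ref{syl}) unchanged, and by Lemma \ref{lmlattes} it secures this assumption for almost every $s\in\CC$. Some shift may be needed, since $0$, $\pm1$ and $\pm\ii$ are not regular.

\begin{theorem}\label{thdiag}
Let $A$ and $B$ be diagonalizable with regular eigenvalues. Then (\ref{iter}) is well defined for all $k$, and the following hold.
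\begin{enumerate}
\item The residual satisfies
\[
C-\mathcal{S}(X_k)=D_k^{-1}C_k=\Pi(C)+O(k^32^{-k/2}).
\]
It tends to zero if and only if (\ref{syl}) is solvable.
\item If (\ref{syl}) is solvable, then $X_k=X^\star+O(k^32^{-k/2})$, where $X^\star$ is the solution with $\Pi(X^\star)=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
The orbit of a regular point avoids $0$ and $\infty$, so every $M_k$ is invertible. For regular $a$, Item 1 of Lemma \ref{lmlattes} gives
\begin{equation}
|(\varphi^k)'(a)|\geq c(a)\,\frac{2^{k/2}}{k+1},\qquad c(a)>0. \label{deriv}
\end{equation}
So $D_k=(\varphi^k)'(A)$ is invertible. If $b\neq a$ is also regular, then $|\varphi^k(a)-\varphi^k(b)|=O(k^2)$, and therefore
\begin{equation}
e_k(a,b)=O(k^32^{-k/2}). \label{scalar}
\end{equation}
Diagonalizability has not been used so far. It implies that all nilpotent parts vanish.

\textit{Proof of Item 1}. By Proposition \ref{ppbasic}, the residual is $\sum_{a,b}e_k(a,b)P_aCQ_b$. Now use (\ref{scalar}) and $e_k(a,a)=1$.

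\textit{Proof of Item 2}. We have $X_k=\mathcal{T}_k\mathcal{S}(X^\star)=X^\star-\mathcal{E}_k(X^\star)$. Since $X^\star$ has no component in any $V_{aa}$, (\ref{scalar}) applies to every term.
\end{proof}

\begin{example}
Let $\zeta^2=\ii/(2-\ii)$. The points $\pm\zeta$ are fixed by $\varphi$, and $\varphi'(\pm\zeta)=\ii-1$. For $A=\zeta I$ and $B=-\zeta I$ we obtain
\[
X_k=\left(1-(\ii-1)^{-k}\right)X^\star .
\]
The relative error is exactly $2^{-k/2}$.
\end{example}

\subsection{Coefficients with Jordan Blocks}

Jordan blocks bring in higher derivatives of $\varphi^k$, which may grow faster than $D_k$. They do not affect the eigenvalues of $\mathcal{E}_k$, however, and restarting takes advantage of this. Choose any $W_0\in\CC^{m\times n}$ and set
\begin{equation}
W_l=W_{l-1}+\mathcal{T}_l\left(C-AW_{l-1}+W_{l-1}B\right),\qquad l=1,2,\ldots \label{restart}
\end{equation}
The $l$th cycle applies $l$ steps of (\ref{iter}) to the current residual. Hence $W_l$ is reached after
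\[
k_l=l(l+1)/2
\]
steps in total. The schedule does not depend on the equation.

\begin{theorem}\label{threstart}
Let the eigenvalues of $A$ and $B$ be regular. Suppose that (\ref{syl}) is uniquely solvable or, more generally, that it is solvable and (\ref{semi}) holds. Then for every $W_0$ there is a solution $X^\star$ such that
\[
\|W_l-X^\star\|\leq2^{-k_l/2+O(l\log l)}.
\]
In particular, the asymptotic exponential convergence rate is at least $\frac12\ln2$ per step.
\end{theorem}

\begin{proof}
Let $X^\star$ be the solution with $\Pi(X^\star)=\Pi(W_0)$. Proposition \ref{ppbasic} gives
\[
W_l-X^\star=\mathcal{E}_l\cdots\mathcal{E}_1(W_0-X^\star).
\]
It is enough to bound this product on each $V_{ab}$ with $a\neq b$. Constants below may depend on $A$ and $B$.

We first show that $\|\mathcal{E}_j\|\leq2^{O(j)}$. Apply Item 3 of Lemma \ref{lmlattes} with $K=c(j+1)^2$. For $c$ large, the closed discs of radius $r=2^{-j}/(4K)$ about the distinct eigenvalues are disjoint, and $|\varphi^j|\leq4K$ on them. On their boundaries the resolvents of $A$ and $B$ are $O(r^{-N})$. Cauchy's formula therefore bounds both $D_j$ and the map $C\mapsto C_j$ by $2^{O(j)}$. By (\ref{deriv}), $\det D_j$ is bounded away from zero. Hence $\|D_j^{-1}\|\leq\|D_j\|^{m-1}/|\det D_j|\leq2^{O(j)}$, which proves the claim.

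On $V_{ab}$, write $\mathcal{E}_j=e_j(a,b)I+\mathcal{N}_j$. By (\ref{scalar}) and the claim, there is $c\geq1$ such that
\[
|e_j(a,b)|\leq\tau_j,\qquad\|\mathcal{N}_j\|\leq c^j\tau_j,\qquad\text{where }\tau_j=cj^32^{-j/2}.
\]
Expand the product $\mathcal{E}_l\cdots\mathcal{E}_1$. Terms with $N$ or more nilpotent factors vanish, and at most $(l+1)^N$ terms remain. Its norm on $V_{ab}$ is thus at most
\[
(l+1)^Nc^{lN}\prod_{j=1}^l\tau_j=2^{-l(l+1)/4+O(l\log l)},
\]
as required.
\end{proof}

\subsection{Number of Steps and Rounding Errors}

The preceding bounds are asymptotic and assume exact arithmetic. One might also expect a chaotic recursion to be ruined by rounding. The next theorem addresses both points, with no assumption on the spectra or the Jordan structure.

We model the computation by
\begin{equation}
\widehat M_0=M_0+F_0,\qquad\widehat M_{l+1}=\varphi(\widehat M_l)+F_{l+1},\qquad\widehat X=\widehat D_k^{-1}\widehat Y_k+F, \label{noisy}
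\end{equation}
where $\widehat D_k$ and $\widehat Y_k$ are the $(1,2)$ and $(1,3)$ blocks of $\widehat M_k$. The errors $F_l$ and $F$ are arbitrary matrices of norm at most $u$.

\begin{theorem}\label{thfinite}
There are absolute constants $c_1$ and $c_2$ with the following property. Let $\|A\|,\|B\|,\|C\|\leq1$, $0<\varepsilon<\frac12$ and $h=N/\varepsilon$. Form $M_0$ from $C$ and
\[
\widetilde A=A+h^{-2}G_1,\qquad\widetilde B=B+h^{-2}G_2,
\]
where all entries of $G_1$ and $G_2$ are independent standard complex Gaussians. Let $k=\lceil14c_1\log_2h\rceil$ and $u=h^{-c_2}$. Then, with probability at least $1-\varepsilon$, the following hold for all admissible errors.
\begin{enumerate}
\item The computation (\ref{noisy}) is well defined. Every matrix inverted in it, and the inverse of that matrix, has norm at most $h^{c_2}$.
\item There are matrices $\Delta A$, $\Delta B$ and $\Delta C$ of norm at most $\varepsilon$ such that
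\begin{equation}
(A+\Delta A)\widehat X-\widehat X(B+\Delta B)=C+\Delta C. \label{backward}
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Put $K=h^{c_1}$, so that $K^{14}\leq2^k\leq2K^{14}$, and note that $h\geq4$. In this proof, $a$, $b$, $P_a$ and $Q_b$ refer to $\widetilde A$ and $\widetilde B$, and all implied constants are absolute.

\textit{Step 1: a good event}. By Markov's inequality for the squared Frobenius norms, both perturbations have norm at most $\varepsilon$ except with probability $h^{-4}N^2/\varepsilon^2\leq\varepsilon/2$. All eigenvalues then lie in the disc $|z|<2$. We require in addition that they be simple and that
\begin{equation}
\sum_a\|P_a\|\leq K,\quad\sum_b\|Q_b\|\leq K,\quad|a-b|\geq\frac1K,\quad\varphi^l(a),\varphi^l(b)\in\Omega_K \label{good}
\end{equation}
for all $a$, $b$ and $0\leq l\leq k$.

The factor $m^2\gamma^{-2}$ in Lemma \ref{lmgauss} is at most $h^6$ here. For eigenvalues in the disc, the first two requirements thus fail with probability $O(h^6/K)$. Conditioning on $G_2$ shows that the third fails with probability $O(Nh^6/K^2)$. Since $|q|\leq10$ on the disc, Lemma \ref{lmlattes} gives
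\[
\operatorname{area}\{|z|<2:\varphi^l(z)\notin\Omega_K\}\leq10c_0/K.
\]
The last requirement therefore fails with probability $O((k+1)h^6/K)$. We fix $c_1\geq2$ so large that these probabilities sum to at most $1/h\leq\varepsilon/2$ for all $h\geq4$. From now on all the requirements are assumed to hold.

\textit{Step 2: the exact iteration}. Spectral expansion, (\ref{good}) and Item 1 of Lemma \ref{lmlattes} give
\[
\|D_k^{-1}\|\leq K\,2^{-k/2}\sqrt{10K}\leq K^{-5},\qquad\|C_k\|\leq2K^4.
\]
By Proposition \ref{ppbasic},
\begin{equation}
\|C-\widetilde AX_k+X_k\widetilde B\|\leq2/K\leq\varepsilon/2. \label{exactres}
\end{equation}

\textit{Step 3: a Lipschitz bound for all remaining steps at once}. Let $r=2^{-k}/(4K)$, so that $1/r\leq8K^{15}$. Let $\Gamma_l$ be the boundary of the union of the discs of radius $r$ about the eigenvalues of $M_l$. Its length is at most $2\pi Nr$. By Item 3 of Lemma \ref{lmlattes}, $|\varphi^j|\leq4K$ on these closed discs for $0\leq j\leq k-l$.

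Suppose that $z$ has distance at least $r$ from $\lambda\{M_l\}$. The matrices $A_l$ and $B_l$ are combinations of the $P_a$ and of the $Q_b$, so their resolvents at $z$ have norm at most $K/r$. The strictly upper block triangular part of $M_l$ has norm at most $2\|M_l\|$. The Neumann series has three terms, and it gives
\begin{equation}
\|(zI-M_l)^{-1}\|\leq3(K/r)^3(1+2\|M_l\|)^2. \label{resolvent}
\end{equation}
Since $\|M_0\|\leq3$, Cauchy's formula on $\Gamma_0$ yields $\|M_l\|\leq K^{O(1)}$ for all $l\leq k$. Hence a single number $\beta$ with $1\leq\beta\leq K^{O(1)}$ bounds all the norms $\|M_l\|$ and all the resolvents in (\ref{resolvent}).

Let $U$ and $V$ lie within $1/(2\beta)$ of $M_l$. Their spectra lie inside $\Gamma_l$, and their resolvents have norm at most $2\beta$ on it. Cauchy's formula, the resolvent identity and $4Kr\leq1$ give
\begin{equation}
\|\varphi^j(U)-\varphi^j(V)\|\leq\Lambda\|U-V\|,\qquad\Lambda=4N\beta^2,\quad0\leq j\leq k-l. \label{lip}
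\end{equation}

\textit{Step 4: the computed iteration}. Put $\eta=(k+1)\Lambda u$, and take $c_2$ so large that $\eta\leq1/(2\beta)$. We show by induction on $t\leq k$ that $\widehat M_t$ is defined and
\[
\|\widehat M_t-F_t-M_t\|\leq t\Lambda u .
\]
This bound places both $\widehat M_t$ and $\widehat M_t-F_t$ within $\eta$ of $M_t$. It is clear for $t=0$. Assume it for all smaller indices. Then $\varphi$ has no pole on the spectrum of $\widehat M_{t-1}$, and we have the telescoping sum
\[
\varphi(\widehat M_{t-1})-M_t=\sum_{l=0}^{t-1}\left(\varphi^{t-l}(\widehat M_l)-\varphi^{t-l}(\widehat M_l-F_l)\right).
\]
Each term has norm at most $\Lambda u$ by (\ref{lip}), which closes the induction.

It follows that $\|\widehat M_l\|\leq\beta+1$ and $\|\widehat D_k^{-1}\|\leq2$. Also $\widehat M_l^{-1}=-2\ii\varphi(\widehat M_l)-\widehat M_l$ has norm at most $3(\beta+1)$ for $l<k$. This gives Item 1 for $c_2$ large. Finally, $\|X_k\|\leq\beta$ and
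\[
\widehat X-X_k=\widehat D_k^{-1}\left((\widehat Y_k-Y_k)-(\widehat D_k-D_k)X_k\right)+F.
\]
Thus $\|\widehat X-X_k\|\leq2\eta(1+\beta)+u\leq\varepsilon/6$ for $c_2$ large. As $\|\widetilde A\|+\|\widetilde B\|\leq3$, Item 2 follows from (\ref{exactres}) with $\Delta A=h^{-2}G_1$ and $\Delta B=h^{-2}G_2$.
\end{proof}

\begin{remark}
Inversion by Householder QR has an error bounded by the unit roundoff times a polynomial in the dimension and in the norms of the matrix and its inverse \cite{highama}. By Item 1, floating point arithmetic with $O(\log(N/\varepsilon))$ bits therefore realizes (\ref{noisy}). The rounding of the data and of the Gaussian samples is included in $F_0$. If $\|X\|\leq\kappa\|\mathcal{S}(X)\|$ for all $X$ and $\kappa\varepsilon\leq\frac14$, then (\ref{backward}) gives
\begin{equation}
\|\widehat X-X^\star\|\leq\frac{\kappa\varepsilon}{1-2\kappa\varepsilon}\left(1+2\|X^\star\|\right). \label{forward}
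\end{equation}
The number of steps needed for a given forward error is thus logarithmic in $\kappa$.
\end{remark}

\subsection{A Variant with Super-Exponential Convergence}

The $r$-Smith iteration converges super-exponentially under (\ref{rho}). This property can also be kept for interlaced spectra, at the price of a second loop and a lower bound on the distance between them. We combine spectral bisection by the sign function \cite{bd} with an averaging step like that in Lemma \ref{lmstein}. No deflation is performed.

Let $\sgn z$ be the sign of the real part of $z$, and let $\sgn$ also denote the matrix sign function. The map $g(z)=\ii\sqrt2\,(z-\sgn z)$ sends the rectangle
\[
\Delta=\{z:\ |\operatorname{Re}z|\leq2,\ |\operatorname{Im}z|\leq\sqrt2\},
\]
with the imaginary axis removed, into $\Delta$. For any $W_0$, define
\begin{gather}
U_0=\begin{bmatrix}A&C\\0&B\end{bmatrix},\qquad\sgn U_l=\begin{bmatrix}S_l&Z_l\\0&T_l\end{bmatrix},\qquad U_{l+1}=\ii\sqrt2\,(U_l-\sgn U_l),\nonumber\\
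W_{l+1}=\tfrac12\left(W_l+S_lW_lT_l+S_lZ_l\right). \label{nested}
\end{gather}

\begin{theorem}\label{thsuper}
Let (\ref{syl}) be solvable and satisfy (\ref{semi}). Suppose that $|a-b|\geq\delta>0$ whenever $a\in\lambda\{A\}$ and $b\in\lambda\{B\}$ differ, and fix a positive integer $t\geq2\log_2(5/\delta)$. Suppose that every eigenvalue $z$ of $A$ or $B$ lies in $\Delta$ and satisfies $\operatorname{Re}g^l(z)\neq0$ for $0\leq l<t$.
\begin{enumerate}
\item The matrix $W_t$ in (\ref{nested}) is an exact solution of (\ref{syl}).
\item If each sign function is replaced by $r$ steps of $U\mapsto\frac12(U+U^{-1})$, then $W_t$ changes by $O(\theta^{2^r})$ as $r\to\infty$, for some $\theta<1$.
\end{enumerate}
\end{theorem}

The last hypothesis excludes only finitely many horizontal and vertical lines from $\Delta$. It is met after scaling the equation and adding almost any small shift.

\medskip
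\begin{proof}
\textit{Proof of Item 1}. For any solution $X$,
\[
U_0=\begin{bmatrix}I&-X\\0&I\end{bmatrix}\begin{bmatrix}A&0\\0&B\end{bmatrix}\begin{bmatrix}I&X\\0&I\end{bmatrix}.
\]
Hence $S_l=\sum_a\sgn(g^l(a))P_a$, $T_l=\sum_b\sgn(g^l(b))Q_b$ and $Z_l=S_lX-XT_l$. Since $S_l^2=I$,
\[
W_{l+1}-X=\tfrac12\left((W_l-X)+S_l(W_l-X)T_l\right).
\]
This step deletes the component in $V_{ab}$ if $g^l(a)$ and $g^l(b)$ have opposite signs, and keeps it otherwise. If the signs agree for all $l<t$, then
\[
2^{t/2}|a-b|=|g^t(a)-g^t(b)|\leq\operatorname{diam}\Delta<5,
\]
which forces $a=b$. So $W_t-X$ lies in the range of $\Pi$, which is the kernel of $\mathcal{S}$.

\textit{Proof of Item 2}. The substitution $w=(z-1)/(z+1)$ turns $z\mapsto\frac12(z+1/z)$ into $w\mapsto w^2$. Thus $r$ steps approximate $\sgn z$ with error $O(\theta^{2^r})$ on any compact set that avoids the imaginary axis. By Cauchy's formula, the same holds uniformly for matrices near each of $U_0,\ldots,U_{t-1}$. The sign function is Lipschitz near these matrices, so induction on $l\leq t$ gives the claim.
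\end{proof}

\section{Equation $X=Af(X)B+C$}\label{secf}

We can now remove condition (\ref{rho}). For all but finitely many $p\in\CC$, the matrices
\begin{gather*}
\mathsf{A}=pI+(\mathcal{A}-pI)^{-1},\qquad\mathsf{B}=pI+\mathcal{B}(I-p\mathcal{B})^{-1},\\
\mathsf{C}=(\mathcal{A}-pI)^{-1}\mathcal{C}(I-p\mathcal{B})^{-1}
\end{gather*}
are defined. They satisfy
\[
\mathsf{A}W-W\mathsf{B}=(\mathcal{A}-pI)^{-1}(W-\mathcal{A}W\mathcal{B})(I-p\mathcal{B})^{-1}.
\]
Hence (\ref{stein}) has the same solutions as
\begin{equation}
\mathsf{A}W-W\mathsf{B}=\mathsf{C}. \label{sylp}
\end{equation}

\begin{theorem}\label{thmain}
Let $f(X)$ be $X$, $X^{\mathrm{T}}$, $\overline{X}$ or $X^{\mathrm{H}}$, and let $A$ and $B$ be complex matrices of conforming sizes. For almost every $p\in\CC$, the following hold for all $C$.
\begin{enumerate}
\item Suppose that (\ref{feq}) has a unique solution $X^\star$. Apply (\ref{restart}) to equation (\ref{sylp}) with any initial condition. Then
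\[
\left\|\tfrac12\left(W_l+Af(W_l)B+C\right)-X^\star\right\|\leq2^{-k_l/2+O(l\log l)},
\]
where $k_l=l(l+1)/2$ is the number of steps taken.
\item Suppose instead that $\mathcal{A}$ and $\mathcal{B}$ are diagonalizable. Apply (\ref{iter}) to (\ref{sylp}) without restarts. Then (\ref{feq}) is solvable if and only if $D_k^{-1}C_k\to0$. In that case $\frac12(X_k+Af(X_k)B+C)$ converges to a solution with error $O(k^32^{-k/2})$.
\end{enumerate}
\end{theorem}

\begin{proof}
The eigenvalues of $\mathsf{A}$ and $\mathsf{B}$ are
\[
p+\frac1{\alpha-p},\quad\alpha\in\lambda\{\mathcal{A}\},\qquad\text{and}\qquad p+\frac{\beta}{1-p\beta},\quad\beta\in\lambda\{\mathcal{B}\}.
\]
Each is a nonconstant rational function of $p$, and the preimage of a null set under such a function is null. By Lemma \ref{lmlattes}, all of them are regular for almost every $p$. The two displayed eigenvalues coincide exactly when $\alpha\beta=1$. Moreover, $\mathsf{A}$ and $\mathsf{B}$ are M\"obius transforms of $\mathcal{A}$ and $\mathcal{B}$, so the Jordan structures are preserved.

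\textit{Proof of Item 1}. Equation (\ref{sylp}) is solvable by Item 1 of Lemma \ref{lmstein}, and it satisfies (\ref{semi}) by Items 2 and 3. By Theorem \ref{threstart}, $W_l$ converges at the stated rate to a solution of (\ref{stein}). The real affine map $W\mapsto\frac12(W+Af(W)B+C)$ sends this limit to a solution of (\ref{feq}), which must be $X^\star$.

\textit{Proof of Item 2}. Apply Theorem \ref{thdiag} to (\ref{sylp}), and then Item 1 of Lemma \ref{lmstein}.
\end{proof}

\begin{example}
Take $f(X)=X^{\mathrm{T}}$, $B=I$ and
\[
A=\begin{bmatrix}2&0\\1&-1\end{bmatrix}.
\]
This is Example 2 of \cite{zld11} at its exceptional parameter value. Equation (\ref{feq}) is uniquely solvable, but $\rho(\mathcal{A})\rho(\mathcal{B})=4$ and the Stein equation is singular. Neither the Smith iterations nor the closed-form formula for the unique solution in \cite{zld11} applies. Both items of Theorem \ref{thmain} do.
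\end{example}

\section{General Rational Maps and Lower Bounds}\label{seclimit}

Any rational map $\psi$ may replace $\varphi$ in (\ref{iter}). By Proposition \ref{ppbasic}, the relative error after $k$ steps on the scalar equation $ax-xb=1$ is then $e_{\psi^k}(a,b)$. The next theorem explains why a Latt\`es map is the right choice within this family.

\begin{theorem}\label{thopt}
Let $\psi$ be a rational map of degree $d\geq2$.
\begin{enumerate}
\item If $e_{\psi^k}(a,b)\to0$ for almost every $(a,b)\in\CC^2$, then the Julia set of $\psi$ is the whole Riemann sphere.
\item On a set that fills at least one eighth of the bidisc $|a|,|b|<1$, the inequality $|e_{\psi^k}(a,b)|\geq\frac14d^{-k/2}$ holds for infinitely many $k$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textit{Proof of Item 1}. Suppose that the Fatou set is nonempty. By Sullivan's theorem and the classification of periodic components \cite{milnor}, some $\psi^s$ has an attracting, superattracting or parabolic fixed point, or an invariant rotation domain.

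Except in the superattracting case, there is a nonempty open set $V\subset\CC$ that $\psi^s$ maps injectively into itself. One can take a small punctured linearizing neighborhood, a small petal, or an invariant annulus that avoids $\infty$. Every $R=\psi^{sk}$ is univalent on $V$. If the closed disc with center $a$ and radius $|a-b|$ lies in $V$, Koebe's quarter theorem gives
\[
|R(a)-R(b)|\geq\tfrac14|a-b|\,|R'(a)|.
\]
So $|e_R(a,b)|\geq\frac14$ on a nonempty open set independent of $k$.

In the superattracting case, let $\omega$ be a B\"ottcher coordinate. Near the fixed point, $\omega(\psi^{sk}(z))=\omega(z)^{\nu}$ with $\nu=\nu_k\to\infty$. If the fixed point is finite and $0<|\omega(a)|<|\omega(b)|$, then $|e_{\psi^{sk}}(a,b)|$ is asymptotic to a positive multiple of $\nu^{-1}|\omega(b)/\omega(a)|^{\nu}$, which tends to infinity. If the fixed point is $\infty$, the same holds with $\omega$ replaced by $1/\omega$. In every case convergence fails on a nonempty open set.

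\textit{Proof of Item 2}. Let $R=\psi^k$, and let $\mathbb{P}$ be normalized area on the unit disc. The image of $\mathbb{P}$ under $R$ is absolutely continuous. Hence there is a closed disc of smallest radius $r>0$ among those of image measure at least $\frac12$. Let $U$ be its preimage in the unit disc. Since $R$ takes each value at most $d^k$ times,
\[
\int_U|R'|^2\,d\mathbb{P}\leq d^kr^2.
\]
By Markov's inequality, $0<|R'(a)|\leq2d^{k/2}r$ on a subset of $U$ of measure at least $\frac14$. For each such $a$, minimality of $r$ shows that $|R(b)-R(a)|\geq r$ on a set of $b$ of measure at least $\frac12$. As $|a-b|\leq2$, we obtain $|e_R(a,b)|\geq\frac14d^{-k/2}$ on a set of pairs of measure at least $\frac18$. The limit superior of these sets also has measure at least $\frac18$.
\end{proof}

Thus no quadratic map improves the rate $\frac12\ln2$ of Theorem \ref{thdiag} for almost all equations. This bound concerns the family (\ref{iter}) only, as Theorem \ref{thsuper} shows.

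Our last bound covers a much larger class. Consider a fixed sequence of operations on $n\times n$ matrices with input $C$. It may use linear combinations and constant matrices free of charge, and at most $k$ products or inversions. The sequence and its constants may depend on $A$, $B$ and random choices, but not on $C$. The proof uses the familiar fact that such operations at most double the rank of a perturbation.

\begin{proposition}\label{pplower}
Let $A$ be the $n\times n$ cyclic shift, and obtain $B$ by negating one nonzero entry of $A$. Suppose that, for each $C$ with $\|C\|\leq1$, such a program achieves (\ref{backward}) with $\varepsilon=1/(4n)$ and probability greater than $\frac12$. Then $k\geq\log_2n$.
\end{proposition}

\begin{proof}
The matrices $A$ and $B$ are unitary, with $A^n=I$ and $B^n=-I$. Hence
\[
2X=\sum_{j=0}^{n-1}A^{n-1-j}\mathcal{S}(X)B^j,
\]
and (\ref{forward}) applies with $\kappa=n/2$. The right-hand sides $\pm\frac12(A-B)$ have rank one and norm one, and their solutions are $\pm\frac12I$. Fix random choices for which both runs succeed. By (\ref{forward}), each output has error at most $\frac13$. The two outputs therefore differ by an invertible matrix.

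We track the differences between corresponding matrices of the two runs. Suppose that all differences so far have the form $UZ_1+Z_2V$, where $U$ and $V$ are fixed and the columns of $U$ and rows of $V$ number $r$ in total. Initially this holds with $r=1$, and linear combinations preserve it. The identities
\[
PQ-P'Q'=(P-P')Q+P'(Q-Q'),\qquad P^{-1}-P'^{-1}=-P^{-1}(P-P')P'^{-1}
\]
show that a product or an inversion at most doubles $r$. The outputs thus differ by a matrix of rank at most $2^k$, so $2^k\geq n$.
\end{proof}

For $n\geq2$, the two spectra in this example alternate on the unit circle, so no circle or line separates them. Iteration (\ref{iter}) meets the bound up to a constant factor by Theorem \ref{thfinite}.

\section{Conclusion}\label{secend}

The spectral radius condition is not an inherent limitation of doubling iterations. When Smith's squaring is composed with a quarter turn of the Riemann sphere, the restarted iteration solves every uniquely solvable equation $X=Af(X)B+C$ for almost every value of one parameter. Its asymptotic rate is at least $\frac12\ln2$ per step, independently of the coefficients. For normalized Sylvester equations, a Gaussian perturbation makes logarithmically many steps and bits sufficient for a prescribed backward error with high probability.

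The rounding analysis covers the Sylvester form and not the conversion of (\ref{feq}) into it. The method uses complex arithmetic even for real data, its constants have not been optimized, and no claim is made that it outperforms Schur-based solvers in practice.

\end{document}
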